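# On the Complexity of Type 3 Constraints in Organizational Hierarchies: Tight Monotone and Conditional Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organizational hierarchy is a chain of partitions of a set of users. A Type 3 constraint asks that some step from one set and some step from another be performed in the same unit, or in different units, at a given level of the chain. Crampton, Gutin and Yeo proved that workflow satisfiability with such constraints is fixed-parameter tractable in the number $k$ of steps, with a doubly exponential bound. We study how far that bound can be improved. We solve the problem in time $O^*((k!)^2)$ for hierarchies of any depth, and obtain monotone circuits of that size whose input is the authorization relation. Our main result is that, when the depth is unrestricted, the exponent 2 is optimal in two senses. Unconditionally, monotone circuits require size $k^{2k}/(\log k)^{O(k)}$. For general algorithms, time $O^*((k!)^{2-\varepsilon})$ would imply that, for some $\gamma,\delta>0$, satisfiability of $N$-variable formulas of size $N^{1+\gamma}$ can be decided in time $O(2^{(1-\delta)N})$. It would also give a constant-factor saving in the exponent of hyperclique detection that is independent of the uniformity. To our knowledge, neither consequence is known, even after the recent refutation of the Exponential Time Hypothesis. In the same two senses, the optimal exponent is $\alpha+\beta$ when the two sets have at most $k^\alpha$ and $k^\beta$ steps, for fixed rationals $\alpha,\beta\in(0,1]$. Finally, unless FPT = W[1], time $O^*(2^{o(k\log k)})$ (with effective little-o) is impossible even with three levels and at most two steps in one of the sets.

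## 1. Introduction

A workflow management system has to allocate the steps of a business process to authorized users, while respecting rules about how those users are related. Deciding whether this can be done is the *Workflow Satisfiability Problem* (WSP). The problem is NP-hard, but the number $k$ of steps tends to be small, and Wang and Li [2010] began its study with $k$ as the parameter.

Many rules refer to the structure of the organization. A purchasing process might require, for example, that one of the people who approve an order belongs to the same division as one of the people who inspect the goods. Crampton, Gutin and Yeo [2013] modeled an organization as a chain of $\ell$ partitions of its users, and introduced *Type 3* constraints to express such rules. A Type 3 constraint names two sets of steps. If one of the sets is a singleton in every constraint, their algorithm takes time $O^*(3^k)$. In general it takes time $O^*(3^{k+c'})$, where $c'$ counts the Type 3 constraints that require a common unit. Since $c'$ may be exponential in $k$, this bound is doubly exponential.

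Crampton et al. [2016] later gave an $O^*(2^{k\log(\ell k)+O(k)})$ algorithm for a larger class of constraints. In our setting all but $2^{O(k)}$ levels can be discarded, so this gives $O^*(2^{O(k^2)})$ for any depth.

Let us say that a bound of the form $k^{(\theta+o(1))k}$ has *exponent* $\theta$. The closest known lower bound has exponent 1 and concerns constraints of a different form, with no hierarchy [Gutin and Wahlström 2016]. It assumes the Strong Exponential Time Hypothesis. That hypothesis and the Exponential Time Hypothesis (ETH) were reported false in October 2026 (see OpenAI [2026] and the account of Molter [2026]), and we use neither.

Our contributions are as follows.

1. We solve the problem in time $O^*((k!)^2)$ for any depth, and in time $O^*((3pq)^k)$ if the two sets in each constraint have at most $p$ and $q$ steps. The algorithm yields monotone circuits of the same size (Theorem 3.2).

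2. We prove unconditionally that monotone circuits require exponent 2 for deep hierarchies. For $p=k^\alpha$ and $q=k^\beta$ they require exponent $\alpha+\beta$, again matching the algorithm (Theorem 5.1). Depth is essential here, since exponent 1 suffices when $\ell=k^{o(1)}$.

3. We prove that any algorithm with a smaller exponent would beat exhaustive search by a constant factor in the exponent for two well-studied problems. These are satisfiability of formulas of size $N^{1+\gamma}$, for some $\gamma>0$, and hyperclique detection, with one factor serving for every uniformity (Theorem 5.2).

4. Assuming FPT ≠ W[1], we show that the $O^*(3^k)$ bound is lost as soon as the singleton becomes a pair. With effective little-o, neither $O^*(2^{o(k\log k)})$ nor $O^*(2^{O(k)+o(c)})$ is then possible for $c$ constraints, even with three levels (Theorem 4.1).

The exponent 2 has a simple source. As we ascend the hierarchy, each step can choose both *which* other step to join and *when* to join it. Each choice can carry almost $\log k$ bits. The difficulty is that a constraint sees only one level, so it cannot directly compare choices made at different levels. We overcome this with a gadget of four steps that copies many such choices at once into the levels at which its own steps meet.

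Section 2 gives definitions and Section 3 the algorithm. Section 4 treats three levels, and Section 5 contains the main reduction. We conclude with related and future work. Some proofs are deferred to the appendix.

## 2. The Workflow Satisfiability Problem

We write $[m]=\{1,\dots,m\}$, and logarithms are to base 2. The notation $O^*$ suppresses factors polynomial in the input length.

Let $S$ be a set of $k$ steps and $U$ a set of $n$ users. A *hierarchy* is a sequence of partitions $U^{(1)},\dots,U^{(\ell)}$ of $U$, called *levels*, each refining the next. The first level consists of singletons and the last is $\{U\}$. We write $u\sim_i u'$ if $u$ and $u'$ lie in the same block of $U^{(i)}$, so $\sim_1$ is equality. We allow repeated levels, which can be removed without affecting any result.

A *plan* is a function $\pi:S\to U$. For nonempty $S_1,S_2\subseteq S$, it satisfies the *binding constraint* $(\sim_i,S_1,S_2)$ if $\pi(s_1)\sim_i\pi(s_2)$ for some $s_1\in S_1$ and $s_2\in S_2$. It satisfies the *separation constraint* $(\nsim_i,S_1,S_2)$ if $\pi(s_1)\nsim_i\pi(s_2)$ for some such pair. A constraint has Type 1 if both sets are singletons, Type 2 if at least one is, and Type 3 in general.

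A *schema* consists of $S$, $U$, a hierarchy and a set of $c$ constraints. It has *shape* $(p,q)$ if $|S_1|\le p$ and $|S_2|\le q$ in every binding constraint. Every schema has shape $(k,k)$. The order in which steps are executed does not affect satisfiability, so we omit it.

> **Workflow Satisfiability Problem (WSP)**
>
> *Input:* A schema and an authorization relation $A\subseteq S\times U$.
>
> *Question:* Is there a *valid* plan, that is, a plan $\pi$ that satisfies every constraint and has $(s,\pi(s))\in A$ for all $s\in S$?

For a fixed schema, the answer is a monotone Boolean function of the $kn$ bits that describe $A$. The *monotone complexity* of the schema is the least number of binary AND and OR gates in a circuit that computes this function from those bits and the constants. Such a circuit may depend on the hierarchy and the constraints in any way.

## 3. WSP and Fixed-Parameter Tractability

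We first restate, as a monotone circuit, the recursion over blocks used by Crampton, Gutin and Yeo [2013].

**Lemma 3.1.** *If every binding constraint has Type 1, then the schema has a monotone circuit of size $O(3^kn\ell)$, which can be constructed in time $O^*(3^k)$.*

*Proof.* Call $F\subseteq S$ *$i$-eligible* if it contains both or neither of $s,s'$ for each constraint $(\sim_i,\{s\},\{s'\})$, and $S_1\cup S_2\not\subseteq F$ for each constraint $(\nsim_i,S_1,S_2)$. A plan satisfies all constraints if and only if $\pi^{-1}(V)$ is $i$-eligible for every $i$ and every $V\in U^{(i)}$. Eligibility does not depend on $A$.

For $V\in U^{(i)}$, let $D_i(V,F)$ assert that there is an authorized map $F\to V$ under which, for all $j\le i$, each level-$j$ block inside $V$ has a $j$-eligible preimage. If $F$ is not $i$-eligible, this is false. Otherwise,

$$D_1(\{u\},F)=\bigwedge_{s\in F}[(s,u)\in A],\qquad D_i(V,F)=\bigvee_{F_1\sqcup\dots\sqcup F_m=F}\ \bigwedge_{j=1}^m D_{i-1}(V_j,F_j),$$

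where $V_1,\dots,V_m$ are the level-$(i-1)$ blocks inside $V$. Incorporating these blocks one at a time, for all $F$ together, costs $O(3^k)$ gates per block. There are at most $n\ell$ blocks, and the answer is $D_\ell(U,S)$. ∎

**Theorem 3.2.** *For schemas of shape $(p,q)$, WSP can be solved in time $O^*(\min\{(k!)^2,(3pq)^k\})$. The monotone complexity of such a schema is*

$$O\big(n\ell\cdot\min\{(k!)^2,\ (3pq)^k,\ 3^k(k\ell+1)^k\}\big).$$

*Proof.* We maintain a forest on $S$, initially without edges. An edge $ss'$ with label $i$ represents the constraint $(\sim_i,\{s\},\{s'\})$. We process the binding constraints in nondecreasing order of level. Thus, when we reach $(\sim_i,S_1,S_2)$, all labels are at most $i$. A plan that satisfies the forest then maps each tree into one level-$i$ block.

If some tree meets both $S_1$ and $S_2$, the constraint is already implied. Otherwise we branch on a tree $T_1$ that meets $S_1$ and a tree $T_2$ that meets $S_2$. We add an edge with label $i$ between any step of $T_1\cap S_1$ and any step of $T_2\cap S_2$. A plan that satisfies the current forest satisfies the constraint if and only if it satisfies one of these extended forests. Hence a plan satisfies all binding constraints if and only if it satisfies the forest at some leaf of the search tree.

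When there are $j$ trees, we create at most $\min\{pq,j^2/4\}$ branches, because no tree meets both sets. Each branch has $j-1$ trees. The number of leaves is therefore at most $(pq)^{k-1}$, and at most

$$\prod_{j=2}^k \frac{j^2}{4}=\frac{(k!)^2}{4^{k-1}}.$$

We apply Lemma 3.1 to each leaf, together with the separation constraints, and take the disjunction of the results. For the last circuit bound, discard repeated forests. At most $(k\ell+1)^k$ remain, since each step is either a root or has a parent and an edge label. ∎

## 4. Hierarchies with Three Levels

Type 2 constraints admit a single-exponential algorithm for any depth [Crampton, Gutin and Yeo 2013]. Our first lower bound shows that this is unlikely to extend even to the next case. Here a factor $2^{o(x)}$ means $2^{x/\eta(x)}$, where $\eta$ is computable, positive, nondecreasing and unbounded.

**Theorem 4.1.** *Unless FPT = W[1], WSP can be solved neither in time $O^*(2^{o(k\log k)})$ nor in time $O^*(2^{O(k)+o(c)})$. This holds even if $\ell=3$, all constraints are binding, and $|S_1|\le2$ in every constraint.*

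The proof is in the appendix. Under this assumption, the term $c'$ in the exponent of $O^*(3^{k+c'})$ cannot be made sublinear, and Theorem 3.2 is optimal up to the constant in its exponent. We now turn to that constant.

## 5. Hierarchies of Arbitrary Depth

Throughout this section, $\alpha,\beta\in(0,1]$ are fixed rationals. By Theorem 3.2, schemas of shape $(k^\alpha,k^\beta)$ have exponent at most $\alpha+\beta$. The unrestricted problem is the case $\alpha=\beta=1$.

**Theorem 5.1.** *For every $\varepsilon>0$ and infinitely many $k$, there is a schema with $k$ steps and shape $(k^\alpha,k^\beta)$ whose monotone complexity is at least*

$$k^{(\alpha+\beta)k}/(\log k)^{O(k)}.$$

*It has at most $k^{\varepsilon k}$ users, $2^{O(\log^3k)}$ levels and $2^{o(k)}$ constraints, all of them binding.*

The bounds on the schema's size show that the lower bound is not caused by the length of the input. For our second theorem we need the following problem.

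> **Table-Sat**
>
> *Input:* $N$ Boolean variables and $R$ tables, of total length $L$. A table consists of a set of variables, its *scope*, and a list of assignments to the scope, its *tuples*.
>
> *Question:* Is there an assignment to all variables whose restriction to each scope is a tuple of that table?

**Theorem 5.2.** *Suppose that, for some $\theta<\alpha+\beta$, WSP with binding constraints and shape $(k^\alpha,k^\beta)$ can be solved in time $O^*(k^{\theta k})$. Then there are constants $\gamma,\delta,d>0$ for which all of the following hold.*

1. *Table-Sat with $R\le N^\gamma$ can be solved in time $O(2^{(1-\delta)N}L^d)$.*
2. *Satisfiability of formulas with $N$ variables, arbitrary binary gates and at most $N^{1+\gamma}$ leaves can be decided in time $O(2^{(1-\delta)N})$.*
3. *For all fixed $r\ge2$ and $g\ge dr$, a hyperclique on $g$ vertices in an $r$-uniform hypergraph with $M$ vertices can be detected in time $O(M^{(1-\delta)g})$.*

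Thus Theorem 3.2 has the optimal exponent if any one of these three improvements is impossible. We compare them with known algorithms in Section 6.1. Both theorems follow from one reduction, which we develop next.

### 5.1 Modules

Suppose that $S$ is partitioned into sets called *modules*, and fix a number $H$ of *stages*. An *option* for a module is a sequence $P_1,\dots,P_H$ of partitions of that module, each refining the next. Each module has a nonempty list of options, and a *selection* picks one entry from every list.

A *test* is a triple $[t;X,Y]$, where $t\in[H]$ and $X,Y\subseteq S$ are nonempty. A selection *passes* the test if, in some module, the selected partition $P_t$ has a block that meets both $X$ and $Y$.

**Lemma 5.3.** *Given modules, options and tests, we can construct in polynomial time an instance of WSP whose valid plans correspond to the selections that pass every test. It has $H+3$ levels and at most $k$ users per option. Its constraints are $(\sim_{t+1},X,Y)$ for each test $[t;X,Y]$, and at most $k$ binding constraints of Type 1.*

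*Proof.* For each module $G$, each option $o$ of $G$ and each $s\in G$, create a user $(o,s)$ who is authorized only for $s$. The users with first coordinate $o$ form the *department* of $o$.

Level 1 consists of singletons. For $t\in[H]$, level $t+1$ divides each department according to the partition $P_t$ of its option. Level $H+2$ consists of the departments, and level $H+3$ is $\{U\}$.

In each module, fix a step $s_0$ and add $(\sim_{H+2},\{s_0\},\{s\})$ for every other step $s$ of the module. An authorized plan satisfying these constraints uses one department per module, and is determined by those departments. It therefore corresponds to a selection. Two steps receive $\sim_{t+1}$-equivalent users exactly when they belong to the same module and to the same block of its selected partition $P_t$. ∎

### 5.2 Reducing Table-Sat to WSP

**Lemma 5.4.** *Fix $0<\gamma<\min\{\alpha,\beta\}$. Consider an instance of Table-Sat with $N$ sufficiently large and with $R$ nonempty tables, where $1\le R\le N^\gamma$. There is an integer $k=\Theta(N/\log N)$ satisfying*

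$$k\big((\alpha+\beta)\log k-2\log R-O(\log\log k)\big)\ \le\ N\ \le\ (2+o(1))\,k\log k, \tag{1}$$

*and a family of at most $4^k$ instances of WSP with $k$ steps, such that the following hold.*

- *(a) The Table-Sat instance is satisfiable if and only if some member of the family is.*
- *(b) Each member has a department for each tuple. If all authorizations in the departments of some tuples are withdrawn, then (a) holds for the Table-Sat instance with those tuples deleted.*
- *(c) Each member has shape $(k^\alpha,k^\beta)$, $2^{O(R\log^3k)}$ levels, at most $2^{o(k)}L$ users, and $2^{o(k)}$ constraints, all binding. It can be constructed in time $2^{o(k)}L^{O(1)}$.*

*Proof.* Put $\Lambda=\lceil\log N\rceil$ and $w=R\Lambda^2$. Let $a=2^\lambda$ and $b=2^\mu$ be the largest powers of two not exceeding $N^\alpha/(w\Lambda^2)$ and $N^\beta/(w\Lambda^2)$, respectively. Put

$$h=\left\lceil\frac{N}{wa(\lambda+\mu)}\right\rceil,\qquad K=2^{w\Lambda}.$$

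We use $H=aK$ stages. For $t\in[a]$, *window* $t$ consists of the stages $(t-1)K+1,\dots,tK$.

*Variables.* Add unused variables until there are exactly $wha(\lambda+\mu)$. Divide them into *order cells* $x_{i,e,t}$ of $\lambda$ variables and *anchor cells* $x'_{i,e,t}$ of $\mu$ variables, where $i\in[w]$, $e\in[h]$ and $t\in[a]$.

The *order column* $(e,t)$ consists of $x_{1,e,t},\dots,x_{w,e,t}$. The *anchor column* $(e,t)$ consists of $x'_{1,e,t},\dots,x'_{w,e,t}$. There are $2ha$ columns. Each has at most $w\Lambda$ variables, and hence at most $K$ assignments.

*Row modules.* For each $i\in[w]$ there is a module, called *row* $i$. It contains *mobile steps* $s_{i,e,r}$ for $e\in[h]$ and $r\in[a]$, and *anchors* $z_{i,v}$ for $v\in\{0,1\}^\mu$.

Row $i$ has one option for every way of choosing, for each $e\in[h]$, a permutation $\rho_{i,e}$ of $[a]$ and a function $f_{i,e}:[a]\to\{0,1\}^\mu$. Its partition is the same at all stages of window $t$, and is defined as follows. The anchors lie in distinct blocks. If $r\in\rho_{i,e}([t])$, then $s_{i,e,r}$ lies in the block of $z_{i,f_{i,e}(r)}$. All other mobile steps are singletons. Thus $\rho_{i,e}$ says when each step joins an anchor, and $f_{i,e}$ says which anchor it joins.

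*Weightings.* A *weighting* $\omega$ gives each mobile step a vector in $\{0,1\}^\lambda$, such that $\omega(s_{i,e,1}),\dots,\omega(s_{i,e,a})$ is lexicographically nondecreasing for all $i,e$. There are $\binom{2a-1}{a}^{wh}\le4^{wha}\le4^k$ weightings. We construct one instance for each.

Under $\omega$, a selection of row options *encodes* the assignment $\sigma$ given by

$$x_{i,e,t}=\bigoplus_{r\in\rho_{i,e}([t])}\omega(s_{i,e,r}),\qquad x'_{i,e,t}=f_{i,e}(t). \tag{2}$$

Every assignment is encoded under some weighting. Indeed, put $x_{i,e,0}=0$ and sort the $a$ differences $x_{i,e,t}\oplus x_{i,e,t-1}$ to obtain the weights $\omega(s_{i,e,\cdot})$. Let $\rho_{i,e}(t)$ be the position of the $t$th difference in the sorted list, and read $f_{i,e}$ from the anchor cells.

*Queries.* We give each column a window and a set of *queries*. A query is a pair $(X,Y)$, where $X$ is a set of mobile steps and $Y$ a set of anchors. Each query has a *value*, which is an assignment to the column. Given row options, a query is *met* if some block of some row meets both $X$ and $Y$ during the column's window.

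- The order column $(e,t)$ has window $t$. It has one query for every sequence $Z_1,\dots,Z_w$ of $t$-element subsets of $[a]$. Here $X=\{s_{i,e,r}: i\in[w],\ r\notin Z_i\}$, and $Y$ is the set of all anchors. The value sets $x_{i,e,t}=\bigoplus_{r\in Z_i}\omega(s_{i,e,r})$ for each $i$.
- The anchor column $(e,t)$ has window $a$. It has one query for every sequence $v_1,\dots,v_w\in\{0,1\}^\mu$. Here $X=\{s_{i,e,t}:i\in[w]\}$ and $Y=\{z_{i,v}: i\in[w],\ v\ne v_i\}$. The value sets $x'_{i,e,t}=v_i$ for each $i$.

A query of the first kind is unmet exactly when $\rho_{i,e}([t])\subseteq Z_i$ for all $i$. Both sets have $t$ elements, so this means that they are equal. A query of the second kind is unmet exactly when $f_{i,e}(t)=v_i$ for all $i$. By (2), we obtain the following.

**Claim A.** *For any selection of row options, each column has exactly one unmet query. Its value is the restriction of $\sigma$ to that column.*

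*Table modules.* For each table $j$ and column $\chi$, consider the variables that lie both in $\chi$ and in the scope of $j$. Fix an injection $\nu_{j,\chi}$ from the assignments to these variables into $[K]$. We also apply $\nu_{j,\chi}$ to assignments with larger domains, by first restricting them. Let $B_\chi$ be the number of stages before the window of $\chi$.

Table $j$ has a module containing four steps $y^1_{j,\chi},\dots,y^4_{j,\chi}$ for each column $\chi$. The module has one option for each tuple $\tau$ of the table. In this option, for every $\chi$:

- $y^1_{j,\chi}$ and $y^2_{j,\chi}$ form a block from stage $B_\chi+\nu_{j,\chi}(\tau)$ onward;
- $y^3_{j,\chi}$ and $y^4_{j,\chi}$ form a block from stage $B_\chi+K+1-\nu_{j,\chi}(\tau)$ onward.

Before those stages the steps are singletons. The total number of steps is

$$k=wha+wb+8haR. \tag{3}$$

*Tests.* For every table $j$, every column $\chi$, and every query $(X,Y)$ of $\chi$ with value $\xi$, add the two tests

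$$\big[B_\chi+\nu_{j,\chi}(\xi);\ X\cup\{y^1_{j,\chi}\},\ Y\cup\{y^2_{j,\chi}\}\big],$$

$$\big[B_\chi+K+1-\nu_{j,\chi}(\xi);\ X\cup\{y^3_{j,\chi}\},\ Y\cup\{y^4_{j,\chi}\}\big].$$

Both stages lie in the window of $\chi$. We now apply Lemma 5.3 to obtain an instance of WSP.

*Correctness.* Consider a selection whose row options encode $\sigma$, and in which table $j$ selects the tuple $\tau_j$. Fix $j$ and $\chi$. The tests belonging to a met query are passed by a block of some row.

By Claim A, one query remains, and its value agrees with $\sigma$. Its two tests can be passed only by blocks of the module of table $j$. The first is passed exactly when $\nu_{j,\chi}(\tau_j)\le\nu_{j,\chi}(\sigma)$. The second is passed exactly when $\nu_{j,\chi}(\tau_j)\ge\nu_{j,\chi}(\sigma)$. Since $\nu_{j,\chi}$ is injective, both are passed exactly when $\tau_j$ and $\sigma$ agree on the variables of $\chi$ in the scope of $j$.

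The columns cover all variables. Hence the selection passes every test if and only if each $\tau_j$ is the restriction of $\sigma$ to the scope of $j$. Every assignment is encoded under some weighting, so (a) follows. Withdrawing the authorizations of a department removes exactly the plans that select its option, which gives (b). The estimates (1) and (c) are verified in the appendix. ∎

### 5.3 Monotone Circuits

We use the following result, which sharpens a bound of Razborov [1985].

**Theorem 5.5** (Alon and Boppana [1987]). *For each fixed $g\ge3$, a monotone circuit that decides from the adjacency bits whether an $M$-vertex graph has a $g$-clique has size $\Omega(M^g/(\log M)^g)$.*

*Proof of Theorem 5.1.* Fix an integer $g>\max\{2,4/\varepsilon\}$, and let $M$ be a large power of two. Take $N=g\log M$ variables, divided into $g$ groups, each of which names an element of $[M]$. For every pair of groups, introduce a table containing all ordered pairs of distinct elements of $[M]$. Thus $R=\binom g2$ is constant and $L=O(M^2\log M)$.

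Apply Lemma 5.4. By (1), we have $M^2=2^{2N/g}\le k^{(4/g+o(1))k}$. Part (c) therefore gives all the stated bounds on the size of the schemas.

Given a graph on $[M]$, withdraw the authorizations of the department of a tuple $(u,v)$ whenever $uv$ is not an edge. Every authorization bit is now either a constant or an adjacency bit. By (b), the graph has a $g$-clique if and only if one of the resulting instances is satisfiable.

If every schema in the family has monotone complexity at most $s$, we obtain a monotone circuit for $g$-clique of size at most $4^k(s+1)$. Theorem 5.5 gives

$$s\ \ge\ 4^{-k}\,\Omega(2^N/N^g)-1\ \ge\ 2^{N-O(k)}.$$

The lower bound on $N$ in (1) completes the proof. ∎

The proof of Theorem 5.2 is in the appendix.

## 6. Concluding Remarks

For hierarchies of unrestricted depth, the doubly exponential bound for Type 3 constraints can be reduced to $(k!)^2$. Monotone circuits cannot reduce the exponent further, and a general algorithm can do so only with the consequences in Theorem 5.2. In both senses, the best attainable cost per step is the product of the sizes of the two sets, up to a factor $k^{o(1)}$, when these sizes are fixed powers of $k$.

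### 6.1 Related Work

Cohen et al. [2014] solved WSP in time $O^*(2^{k\log k})$ for all user-independent constraints, which include Type 3 constraints over equality. Crampton et al. [2016] extended that approach to nested equivalence relations. The lower bound of Gutin and Wahlström [2016] uses disjunctions of disequalities, which are not Type 3 constraints. We know of no earlier lower bound with exponent above 1 for the constraints studied here.

Several of our ingredients have precedents.

- Our anchors play the role of the fixed steps of Gutin and Wahlström.
- Branching by merging two classes was used for equality constraints by Jonsson and Lagerkvist [2020].
- Guessing multiplicities in order to turn a function into a permutation is an idea of Cygan et al. [2017].
- Reading successive values as sums over a growing set resembles the write-once memory codes of Rivest and Shamir [1982].
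- Deriving running-time bounds from FPT ≠ W[1] goes back at least to Cai and Juedes [2003]. Theorem 4.1 follows the form of argument used by Molter [2026] and by Koana and Kumabe [2026].

To our knowledge, none of the conclusions of Theorem 5.2 follows from the recent algorithms. The refutations of ETH solve CNF formulas of length $L$ in time $2^{O(L/\sqrt{\log L})}$ [MIT Hardness Group 2026], which gives no saving at length $N^{1+\gamma}$. Hypercliques can now be found faster than by exhaustive search [Alman et al. 2026; Chan et al. 2026; Fischer 2026], but the saving in the exponent depends on the uniformity [Bringmann and Gorbachev 2026, Theorem 1.6]. A saving independent of the uniformity is the kind of consequence that Abboud et al. [2018] derive from a failure of the Orthogonal Vectors Conjecture.

### 6.2 Future Work

For general algorithms, we have not derived the exponent 2 from FPT ≠ W[1], nor from the hardness of CNF formulas of arbitrary length. The reduction pays for each table with new steps, and this limits the number of tables it can handle.

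Our hard schemas also have superpolynomially many levels and constraints. It would be interesting to determine the exponent when both are polynomial in $k$.

## Appendix A. Proofs of Theorems

*Proof of Theorem 4.1.* We reduce from Clique. Let the graph have $M\ge16$ vertices and at least one edge, and let the requested clique size be $g$, with $3\le g\le M$. Put $m=\lceil\log M\rceil$, $\mu=\lfloor\frac12\log m\rfloor$ and $t=\lceil m/\mu\rceil$. Name the vertices by distinct words of $t$ symbols from $\{0,1\}^\mu$.

For each pair $e=\{i,j\}\subseteq[g]$, create steps $z_{e,v}$ for $v\in\{0,1\}^\mu$, and steps $s_{e,i,r},s_{e,j,r}$ for $r\in[t]$. For each ordered pair $(u_i,u_j)$ of adjacent vertices, create a department for $e$ with one user for every symbol $v$. This user is authorized for $z_{e,v}$. The user is also authorized for $s_{e,i,r}$ if the $r$th symbol of $u_i$ is $v$, and likewise for $s_{e,j,r}$ and $u_j$.

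The departments form level 2. Type 1 constraints at that level require all steps of $e$ to be performed in one department. An authorized plan satisfying them amounts to a choice of adjacent vertices $(u^e_i,u^e_j)$ for each pair $e$. It never gives steps of different pairs to the same user.

For each $i\in[g]$, each ordered pair of distinct $e,e'$ containing $i$, each $r\in[t]$ and each $p\in[\mu]$, add the constraint

$$\big(\sim_1,\ \{s_{e,i,r},s_{e',i,r}\},\ \{z_{e,v}:v_p=0\}\cup\{z_{e',v}:v_p=1\}\big).$$

It says that bit $p$ of the $r$th symbol is 0 in $u_i^e$ or is 1 in $u_i^{e'}$. Both orders of $e,e'$ occur, so these constraints together say that $u_i^e=u_i^{e'}$. Hence a valid plan exists if and only if the graph has a $g$-clique.

The construction takes polynomial time. It has $k=\binom g2(2t+2^\mu)=O(g^2m/\log m)$ and $c=O(g^3m)$. Thus both $k\log k$ and $c$ are at most $Cg^3\log M$ for an absolute constant $C$.

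Let $x$ be either of these two quantities. A factor $2^{x/\eta(x)}$ is at most $M$ if $\eta(x)\ge Cg^3$. Otherwise $x$, and hence the factor, is bounded by a computable function of $g$. A factor $2^{O(k)}$ is itself of the form $2^{o(k\log k)}$. Either of the proposed running times would therefore make Clique fixed-parameter tractable. ∎

*Proof of the estimates in Lemma 5.4.* By the choice of $a$ and $b$, we have $\lambda,\mu\le\Lambda$ and

$$\lambda+\mu\ \ge\ (\alpha+\beta)\log N-2\log R-8\log\Lambda-2.$$

Since $\gamma<\min\{\alpha,\beta\}$, both $\lambda$ and $\mu$ are $\Theta(\Lambda)$. Also $wa,wb\le N/\Lambda^2$. The definition of $h$ then gives

$$N\ \le\ wha(\lambda+\mu)\ \le\ N+2N/\Lambda.$$

As $8haR=8wha/\Lambda^2$, equation (3) gives $k=wha+O(N/\Lambda^2)=\Theta(N/\Lambda)$. Consequently $N\le k(\lambda+\mu)\le N+O(k)$. Together with $k\le N$ and $\Lambda=(1+o(1))\log k$, this proves (1).

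The two sets in a test have at most $wa+1$ and $wb+1$ elements. We have $wa\le N^\alpha/\Lambda^2=o(k^\alpha)$, and similarly $wb=o(k^\beta)$, which gives the required shape.

The number of levels is $aK+3=2^{O(R\log^3k)}$. This is $2^{o(k)}$, because $R\le N^\gamma$ and $\gamma<1$. Each column has at most $\max\{2^{wa},b^w\}=2^{o(k)}$ queries, so there are $2^{o(k)}$ constraints. The number of options of a row is

$$(a!\,b^a)^h\ \le\ 2^{ha(\lambda+\mu)}\ \le\ 2^{2N/w}=2^{o(k)}.$$

The tables have at most $L$ options in total. The bounds on the number of users and the construction time now follow from Lemma 5.3. ∎

*Proof of Theorem 5.2.* We may assume that $\theta>0$. Choose $0<\gamma_0<\min\{\alpha,\beta\}$ and $0<\delta_0<1$ such that

$$\frac{\theta}{\alpha+\beta-2\gamma_0}<1-\delta_0.$$

Consider an instance of Table-Sat with $R\le N^{\gamma_0}$. Small $N$, empty tables and $R=0$ can be handled directly. Otherwise, apply Lemma 5.4 and solve every member of the family. This takes time $2^{\theta k\log k+O(k)}L^{d_0}$ for a constant $d_0\ge1$. By (1), $N\ge(\alpha+\beta-2\gamma_0-o(1))k\log k$, so the time is $O(2^{(1-\delta_0)N}L^{d_0})$.

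Put $\gamma=\gamma_0/3$, $\delta=\delta_0/2$ and $d=4d_0/\delta_0$. Statement 1 follows at once.

For statement 2, let $p=\lceil N^{1-\gamma}\rceil$. While the formula has at least $p$ leaves, choose a minimal subformula with at least $p$ leaves. It has fewer than $2p$ leaves. Replace it by a new variable, and add a table stating that this variable equals the subformula. At the end, add a table stating that the remaining formula is true.

Each round reduces the number of leaves by at least $p-1$. There are therefore $O(N^{2\gamma})$ tables and new variables, and for large $N$ the number of tables is at most $N^{\gamma_0}$. Each scope has at most $2p$ variables, so $L=2^{o(N)}$. The resulting instance is satisfiable exactly when the formula is, and is solved in time $2^{(1-\delta_0+o(1))N}=O(2^{(1-\delta)N})$.

For statement 3, use $g$ groups of $\lceil\log M\rceil$ variables to name $g$ vertices. For every $r$ of the groups, add a table containing all orderings of all hyperedges. The satisfying assignments are exactly the ordered hypercliques on $g$ vertices. The number of tables is constant and $L=O(M^{r+1})$, so the running time is $O(M^{(1-\delta_0)g+d_0(r+1)})$. For $g\ge dr$ we have $d_0(r+1)\le2d_0r\le\delta_0g/2$, which gives the stated bound. ∎

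## References

Abboud, A., Bringmann, K., Dell, H., and Nederlof, J. 2018. More consequences of falsifying SETH and the orthogonal vectors conjecture. In *Proc. STOC*.

Alman, J., Li, B., Pant, N., Pratt, K., and Williams, R. 2026. Finding hypercliques faster than brute force. arXiv:2611.05082.

Alon, N. and Boppana, R. B. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1–22.

Bringmann, K. and Gorbachev, E. 2026. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.

Cai, L. and Juedes, D. 2003. On the existence of subexponential parameterized algorithms. *J. Comput. Syst. Sci.* 67, 789–807.

Chan, T. M., Itakura, R., Ma, Z., and Yu, Y. 2026. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813.

Cohen, D., Crampton, J., Gagarin, A., Gutin, G., and Jones, M. 2014. Iterative plan construction for the workflow satisfiability problem. *J. Artif. Intell. Res.* 51, 555–577.

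Crampton, J., Gagarin, A., Gutin, G., Jones, M., and Wahlström, M. 2016. On the workflow satisfiability problem with class-independent constraints for hierarchical organizations. *ACM Trans. Priv. Secur.* 19, 3. See also arXiv:1504.03561.

Crampton, J., Gutin, G., and Yeo, A. 2013. On the parameterized complexity and kernelization of the workflow satisfiability problem. *ACM Trans. Inf. Syst. Secur.* 16, 1. arXiv:1205.0852.

Cygan, M., Fomin, F. V., Golovnev, A., Kulikov, A. S., Mihajlin, I., Pachocki, J., and Socała, A. 2017. Tight lower bounds on graph embedding problems. *J. ACM* 64, 3.

Fischer, N. 2026. The hyperclique hypothesis is false. arXiv:2611.03880.

Gutin, G. and Wahlström, M. 2016. Tight lower bounds for the workflow satisfiability problem based on the strong exponential time hypothesis. *Inf. Process. Lett.* 116, 3. arXiv:1508.06829.

Jonsson, P. and Lagerkvist, V. 2020. Lower bounds and faster algorithms for equality constraints. In *Proc. IJCAI*.

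Koana, T. and Kumabe, S. 2026. On problems exactly as hard as FPT = W[1]. arXiv:2612.10657.

MIT Hardness Group. 2026. ETH is dead, long live SH. arXiv:2611.02650.

Molter, H. 2026. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.

OpenAI. 2026. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math.

Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281, 798–801.

Rivest, R. L. and Shamir, A. 1982. How to reuse a "write-once" memory. *Inf. Control* 55, 1–19.

Wang, Q. and Li, N. 2010. Satisfiability and resiliency in workflow authorization systems. *ACM Trans. Inf. Syst. Secur.* 13, 4.
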